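# Bifurcation of Iterative Softmax and the Exact Worst-Case Mixing Threshold in Shift-Invariant Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiňo (2007) studied iterative softmax (ISM) to explain why a whole optimization network changes its behavior near the temperature $T_*(N)$ at which a single $N$-dimensional softmax unit loses its "one-hot" equilibria. We prove an exact statement of this kind for stochastic softmax search, that is, for the Gibbs sampler. Consider any problem of assigning $M$ inputs to $N$ outputs whose cost is a weighted sum of constraints on pairwise differences of outputs modulo $N$, with total weight at most one at each input. We show that at every temperature $T\ge T_*(N)$, *including the bifurcation temperature itself*, the search mixes from every initial assignment within $M^{C}$ steps, where $C$ depends only on $N$. The constraints may contradict each other, and nothing is assumed about the degrees, girth or spectrum of the constraint graph. Below $T_*(N)$ one problem of this class, the mean-field Potts model, is known to need exponential time. Hence, for every $N\ge 2$, worst-case mixing is polynomial if and only if $T\ge T_*(N)$.

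## 1 Introduction

Many neural approaches to combinatorial optimization use the softmax function to make the possible outputs of an input compete with each other. Their performance depends strongly on the temperature. Kwok and Smith (2005) observed that a self-organizing neural network (SONN) moves most effectively between good solutions near the temperature at which the softmax map, iterated on its own, loses its symmetry breaking equilibria. Tiňo (2007, 2009) determined the equilibria of this iterative softmax (ISM) and approximated the bifurcation temperature $T_*(N)$. He also proved that ISM is a global contraction for $T>1/2$.

The number $T_*(N)$ is computed from one isolated unit and contains no information about the problem being solved. It is therefore natural to ask whether it can provably govern a network of interacting units, whatever the interactions are. We answer this question for the basic stochastic softmax network, the Gibbs sampler (Geman and Geman, 1984), on pairwise costs that are invariant under a common cyclic shift of all outputs. The unit of cost is fixed so that the constraints at each input have total weight at most one. Our main result, Theorem 8.1, is that *all such problems mix in polynomial time if and only if $T\ge T_*(N)$*. The neighborhood updates specific to SONN are not analyzed.

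When all constraints ask for equal outputs, the search is the Glauber dynamics of the ferromagnetic Potts model. Cuff et al. (2012) solved this case on the complete graph, where $T_*(N)$ is called the spinodal temperature. Their theorem supplies the "only if" part of ours. On general graphs, contraction gives rapid mixing for $T>1/2$ (see e.g. He and Lok, 2024), with improvements for large $N$ (Bordewich, Greenhill, and Patel, 2016). Coja-Oghlan et al. (2023) proved slow mixing on random regular graphs beyond the tree uniqueness threshold, and singled out fast mixing on all regular graphs up to that threshold as a major open problem.

The closest recent work is that of Blanca, Gheissari, Park, and Zhang (2026), on rapid mixing of the ferromagnetic dynamics in uniqueness regimes on graphs of bounded degree. Lattices are also treated by Yin and Khemani (2026). We claim no improvement for ferromagnets of fixed degree. What is new here, to our knowledge, is a single polynomial bound that holds for all weighted constraint graphs, allows contradictory constraints, and remains valid at the exact threshold.

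The proof groups the inputs into random clusters and shows three things:

1. Large clusters are exponentially rare even at $T_*(N)$. The reason is that a certain area determined by the equilibrium curve of ISM is positive.
2. Conditioned on having no cluster of more than logarithmic size, the system relaxes in polynomial time.
3. Large clusters cannot sustain themselves. The probability of joining them is bounded by the one-dimensional ISM map, which lies on or below the diagonal precisely when $T\ge T_*(N)$.

Section 2 defines the search, and section 3 collects the properties of ISM that we need. Clusters are introduced in section 4. The three steps are carried out in sections 5, 6 and 7. Section 8 determines the critical temperature, and section 9 discusses the scope of the result.

## 2 Softmax search in shift-invariant assignment problems

Let $V$ be a set of $M\ge2$ inputs, and identify the $N\ge2$ outputs with $\mathbb Z_N$. An assignment is a vector $\sigma\in\mathbb Z_N^V$. A *problem* is a finite family of *bonds*. Each bond $e$ has two distinct ends $u_e,v_e\in V$, a shift $c_e\in\mathbb Z_N$ and a weight $J_e>0$. It is *satisfied* if $\sigma_{u_e}-\sigma_{v_e}=c_e$. Several bonds may join the same two inputs. The cost $Q(\sigma)$ is the total weight of the bonds that are not satisfied.

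Up to an additive constant, every sum of terms $Q_{uv}(\sigma_u-\sigma_v)$ has this form. Indeed, take a bond of weight $\max Q_{uv}-Q_{uv}(c)$ for each shift $c$ for which this number is positive. Examples are maximum cut, graph coloring, frequency assignment with cyclic channel distance, and the $N$-queens problem on a torus.

For $A\subseteq V$, let $J(v,A)$ be the total weight of the bonds between $v$ and $A\setminus\{v\}$. The *load* of $v$ is $J(v,V)$. A problem is *normalized* if all loads are at most 1. This only fixes the unit of temperature, and all problems below are normalized. In particular,

$$\sum_{v\in V}J(v,A)=\sum_{u\in A}J(u,V)\le |A|. \tag{1}$$

*Softmax search* at temperature $T$ starts from an arbitrary assignment and repeats the following steps:

1. Pick an input $v$ uniformly at random.
2. For each output $i$, compute the total weight $w_i$ of the bonds at $v$ that would be satisfied if $\sigma_v=i$.
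3. Set $\sigma_v=i$ with probability
$$F_i(\mathbf w;T)=\frac{\exp(w_i/T)}{\sum_k\exp(w_k/T)}.$$

This Markov chain is reversible with respect to the Boltzmann distribution $\mu(\sigma)\propto\exp(-Q(\sigma)/T)$. Its *mixing time* is the least number of steps after which, for every initial assignment, its law is within total variation distance $1/4$ of $\mu$.

For $U\subseteq V$ and $g:\mathbb Z_N^U\to\mathbb R$, put

$$\Gamma g(\sigma)=\sum_{v\in U}\sum_{i\in\mathbb Z_N}\big(g(\sigma)-g(\sigma^{v\to i})\big)^2,$$

where $\sigma^{v\to i}$ is $\sigma$ with the output of $v$ replaced by $i$. We write $\lambda(g)$ for the mean of $g$ under a distribution $\lambda$. We say that $\lambda$ *has Poincaré constant $R$* if $\mathrm{Var}_\lambda(g)\le R\,\lambda(\Gamma g)$ for all $g$. The following perturbation principle is standard (Holley and Stroock, 1987).

**Lemma 2.1** *If $\lambda$ has Poincaré constant $R$ and $\lambda'\propto h\lambda$ with $1\le h\le B$, then $\lambda'$ has Poincaré constant $BR$.*

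Proof: We have

$$\mathrm{Var}_{\lambda'}(g)\le\lambda'\big((g-\lambda(g))^2\big)\le\frac{B}{\lambda(h)}\,R\,\lambda(\Gamma g)\le BR\,\lambda'(\Gamma g).$$

*Q.E.D.*

## 3 Iterative softmax and its bifurcation temperature

ISM is the dynamics $\mathbf w\mapsto\mathbf F(\mathbf w;T)$ on the probability simplex. By Theorem 4.3 of Tiňo (2007), the point with one coordinate $\gamma\in(1/N,1)$ and all other coordinates equal is an equilibrium at the temperature

$$T_e(\gamma)=\frac{N\gamma-1}{(N-1)\ln\frac{(N-1)\gamma}{1-\gamma}}.$$

The *bifurcation temperature* is $T_*=T_*(N)=\sup_\gamma T_e(\gamma)$.

It is convenient to use the coordinate $x=(N\gamma-1)/(N-1)\in(0,1)$ and the increasing function

$$s(t)=\frac{e^t-1}{e^t+N-1},\qquad s^{-1}(x)=\ln\frac{1+(N-1)x}{1-x}.$$

In this coordinate ISM acts as $x\mapsto s(x/T)$, and $T_e=x/s^{-1}(x)$. Therefore

$$T_*=\sup_{t>0}\frac{s(t)}t. \tag{2}$$

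For example, $T_*(3)\approx0.364$, $T_*(8)\approx0.235$ and $T_*(17)\approx0.190$. Throughout the paper,

$$\beta=\frac1{T_*},\qquad f(x)=s(\beta x),\qquad r(x)=\frac{f(x)}{1-f(x)}=\frac{e^{\beta x}-1}{N},\qquad K=Ne^\beta.$$

Quotients such as $f(x)/x$ are extended to $x=0$ by continuity.

**Lemma 3.1** *We have $f(x)\le x$ for all $x\ge0$, and $T_*(2)=1/2$. If $N\ge3$, then $f(x)/x=1$ at exactly one point $x_*\in[0,1]$, and $0<x_*<1$.*

Proof: The inequality restates (2). The function $s$ is an increasing affine image of the logistic function of $t-\ln(N-1)$. Hence $s''>0$ for $t<\ln(N-1)$ and $s''<0$ for $t>\ln(N-1)$. For $N=2$ this gives $T_*=s'(0)=1/2$.

Let $N\ge3$. The function $ts'(t)-s(t)$ vanishes at $0$, has derivative $ts''(t)$, and tends to $-1$ as $t\to\infty$. So it has exactly one positive zero $t_*$. The quotient $s(t)/t$ increases strictly before $t_*$ and decreases strictly after it. Thus $x_*=T_*t_*=s(t_*)\in(0,1)$. *Q.E.D.*

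The inequality $f(x)\le x$ leaves no margin at $x_*$. The next lemma supplies the margin that we will need there.

**Lemma 3.2** *For $N\ge3$,*

$$\Lambda:=-\frac\beta N-\frac{\beta(N-1)x_*}{2N}-\frac{\ln(1-x_*)}{x_*}<0. \tag{3}$$

Proof: The equation $f(x_*)=x_*$ reads

$$\ln\big(1+(N-1)x_*\big)=\beta x_*+\ln(1-x_*). \tag{4}$$

Direct integration gives

$$\int_0^{x_*}s^{-1}(y)\,dy=\Big(\frac1{N-1}+x_*\Big)\ln\big(1+(N-1)x_*\big)+(1-x_*)\ln(1-x_*).$$

Substituting (4), we obtain

$$\Lambda=-\frac{N-1}{Nx_*}\int_0^{x_*}\big(s^{-1}(y)-\beta y\big)\,dy.$$

On $(0,x_*)$ we have $s(\beta y)<y$ by Lemma 3.1, so the integrand is positive. *Q.E.D.*

## 4 Clusters of inputs

In sections 4–7 the temperature is $T_*$. We use the cluster representation of Fortuin and Kasteleyn (1972) and Edwards and Sokal (1988).

For $U\subseteq V$, let $E(U)$ be the set of bonds with both ends in $U$, and put $\nu_e=e^{\beta J_e}-1$. A *configuration* on $U$ is a pair $(\sigma,\omega)$ with $\sigma\in\mathbb Z_N^U$ and $\omega\subseteq E(U)$. The bonds in $\omega$ are called *open*. The configuration has weight $\prod_{e\in\omega}\nu_e$ if all open bonds are satisfied, and weight zero otherwise. Let $P_U$ be the distribution proportional to this weight. Summing over $\omega$ gives a factor $e^{\beta J_e}$ for every satisfied bond. Hence the $\sigma$-marginal of $P_V$ is $\mu$.

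*Clusters* are the connected components of $(U,\omega)$, and $C_v$ denotes the cluster of $v$. If the open bonds of a cluster can be satisfied at all, then they are satisfied by exactly $N$ assignments of the cluster, which differ by a common shift. Given $\omega$, the clusters choose among these assignments uniformly and independently.

For $1\le L\le\infty$, let $P_U^L$ be $P_U$ conditioned on all clusters having at most $L$ inputs. Let $\mu_U^L$ be its $\sigma$-marginal. The point mass at an assignment $\rho$ is denoted by $\delta_\rho$.

**Lemma 4.1** *Let $S\subseteq U$.*

1. *Under $P_U^L$, condition on the configuration on $S$ and on the absence of open bonds between $S$ and $U\setminus S$. Then the configuration on $U\setminus S$ has law $P^L_{U\setminus S}$.*
2. *For every $\rho\in\mathbb Z_N^S$, we have $\delta_\rho\otimes\mu^L_{U\setminus S}\le K^{|S|}\mu_U^L$ pointwise.*

Proof: In the situation of part 1, both the weight and the size restriction factorize over $S$ and $U\setminus S$.

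For part 2, let $Z_U^L$ be the total weight of the configurations on $U$ that obey the size restriction. Deleting $S$ preserves the restriction. Summing over $\sigma_S$ and over the bonds touching $S$ contributes at most $N^{|S|}e^{\beta|S|}$. Hence $Z_U^L\le K^{|S|}Z^L_{U\setminus S}$. On the other hand, each configuration on $U\setminus S$ extends to one of the same weight on $U$, by setting $\sigma_S=\rho$ and opening no further bonds. *Q.E.D.*

The *aligned* problem is obtained by setting all shifts to zero. Its $\omega$-marginal on $U$ is the random-cluster measure

$$\varphi_U(\omega)=\frac1{\Xi_U}N^{k(\omega)}\prod_{e\in\omega}\nu_e,$$

where $k(\omega)$ is the number of clusters. We use two standard facts about it (Grimmett, 2006, sections 2.2 and 3.2). First, conditioned on the states of any set of bonds, $\varphi_U$ is positively associated. Second, this conditional law increases stochastically with the prescribed states. The comparison below goes back to Newman (1994) for spin glasses.

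**Lemma 4.2** *Let $U'\subseteq U$, and regard the bonds outside $E(U')$ as closed under $P^L_{U'}$. Let $\omega_0\subseteq\xi_0\subseteq E_0\subseteq E(U)$, with $P^L_{U'}(\omega\cap E_0=\omega_0)>0$. Then the law of $\omega$ under $P^L_{U'}(\,\cdot\mid\omega\cap E_0=\omega_0)$ is stochastically dominated by $\varphi_U(\,\cdot\mid\omega\cap E_0=\xi_0)$.*

Proof: The $\omega$-marginal of $P^L_{U'}$ is $\varphi_U$ conditioned on the event that $\omega\subseteq E(U')$ and every cluster is satisfiable and has at most $L$ inputs. This event is decreasing. By the first fact, the law in question is dominated by $\varphi_U(\,\cdot\mid\omega\cap E_0=\omega_0)$. The second fact completes the proof. *Q.E.D.*

## 5 Cluster sizes at the bifurcation temperature

In sections 5–7 we assume $N\ge3$. This section concerns only the aligned problem. For $A\subseteq U$, write $x_v=J(v,A)\in[0,1]$ and define

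$$D_1(A)=|A|-\sum_{v\in U}f(x_v),\qquad D_2(A)=|A|-\sum_{v\in U\setminus A}r(x_v).$$

Both quantities measure how far $A$ is from attracting as many inputs as it contains. We first show that large sets for which they are small are unlikely to be clusters.

**Lemma 5.1** *There are $c,K_1,K_2>0$, depending only on $N$, with the following property. Put $D=K_1D_1+K_2D_2$. For every $U$ and $o\in U$, there is a probability distribution $\pi$ on the subsets of $U$ containing $o$ such that*

$$\varphi_U(C_o=A)\le N\,\pi(A)\exp\big(D(A)-2c|A|\big). \tag{5}$$

Proof: Let $I$ be the total weight of $E(A)$, and let $B=\sum_{v\in U\setminus A}x_v$. By (1), $2I+B\le|A|$. Let $p(A)$ be the probability that $A$ is connected when the bonds of $E(A)$ are opened independently with probabilities $1-e^{-\beta J_e}$. Then

$$\varphi_U(C_o=A)=N e^{\beta I}p(A)\,\frac{\Xi_{U\setminus A}}{\Xi_U}.$$

Recall that $\Xi_U$ is also the sum over $\sigma$ of $\exp(\beta\cdot\text{satisfied weight})$. If the outputs on $A$ are chosen uniformly and independently, each bond touching $A$ is satisfied with probability $1/N$. So Jensen's inequality gives $\Xi_U\ge\Xi_{U\setminus A}N^{|A|}e^{\beta(I+B)/N}$. Using $I\le(|A|-B)/2$, we get

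$$\varphi_U(C_o=A)\le N^{1-|A|}p(A)\exp\Big(\frac{\beta(N-1)}{2N}|A|-\theta B\Big),\qquad\theta=\frac{\beta(N+1)}{2N}. \tag{6}$$

Let $\gamma_*=(1+(N-1)x_*)/N$ be the large coordinate of the ISM equilibrium at the bifurcation. Keep $o$, and keep every other input of $U$ independently with probability $\gamma_*$. Open the bonds between kept inputs independently with probabilities $1-e^{-\beta J_e}$. Let $\pi$ be the law of the component of $o$, so that

$$\pi(A)=\gamma_*^{|A|-1}p(A)\prod_{v\in U\setminus A}\big(1-\gamma_*+\gamma_*e^{-\beta x_v}\big).$$

Comparison with (6) yields

$$\varphi_U(C_o=A)\le N\pi(A)\exp\Big(\alpha|A|-\sum_{v\in U\setminus A}x_v\,a(x_v)\Big), \tag{7}$$

where

$$\alpha=\frac{\beta(N-1)}{2N}-\ln(N\gamma_*),\qquad a(x)=\theta+\frac{\ln(1-\gamma_*+\gamma_*e^{-\beta x})}{x}.$$

By (4), $\ln(N\gamma_*)=\beta x_*+\ln(1-x_*)$ and $1-\gamma_*+\gamma_*e^{-\beta x_*}=1-x_*$. Together with (3), this gives

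$$a(x_*)=\frac{\beta(N-1)(1-x_*)}{2N}-\Lambda>0,\qquad\alpha-(1-x_*)a(x_*)=\Lambda.$$

Set $c=-\Lambda/3$, $K_2=(1-x_*)a(x_*)$ and $b(x)=K_2\,r(x)/x-a(x)$. The function $b$ is continuous on $[0,1]$, and $b(x_*)=0$ because $r(x_*)=x_*/(1-x_*)$. By Lemma 3.1, the continuous function $1-f(x)/x$ is nonnegative and vanishes only at $x_*$. It is therefore bounded away from zero on the compact set $\{b\ge c\}$. So there is $K_1>0$ such that

$$b(x)\le c+K_1\big(1-f(x)/x\big)\qquad\text{on }[0,1].$$

By (1), $\sum_{v\in U}(x_v-f(x_v))\le D_1(A)$, and every term of this sum is nonnegative. Hence the exponent in (7) equals

$$\Lambda|A|+K_2D_2(A)+\sum_{v\in U\setminus A}x_vb(x_v)\le-3c|A|+K_2D_2(A)+c|A|+K_1D_1(A).$$

This is (5). *Q.E.D.*

The remaining sets are controlled by a linear inequality in the spirit of Simon (1980).

**Theorem 5.2** *For $N\ge3$ there is $z=z(N)>1$ such that, for every normalized problem, every $U\subseteq V$ and every $o\in U$,*

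$$\varphi_U\big(z^{|C_o|}\big)\le2.$$

Proof: Fix the problem. For $y\ge1$, let $m=m(y)$ be the maximum of $\varphi_U(y^{|C_o|})$ over all $U$ and $o\in U$. The function $m$ is continuous, and $m(1)=1$. Now fix $U$ and $o$, write $C=C_o$, and let $\mathbb E$ denote expectation under $\varphi_U$.

For $v\in U\setminus\{o\}$, let $A_v$ be the cluster of $o$ after $v$ and its bonds are deleted. Condition on $A_v=A$, and put $x=J(v,A)$. The bonds between $v$ and $A$ contribute weight $N$ if all of them are closed, since $A$ is then a separate cluster. Otherwise they contribute total weight $e^{\beta x}-1$. So $v\in C$ with probability $f(x)$. This event is independent of the bonds in $E(U\setminus A)$, which have law $\varphi_{U\setminus A}$. If it occurs, then $C$ is the union of $A$ and the cluster of $v$ in $U\setminus A$. Otherwise $C=A$. Therefore

$$\mathbb E\big[1_{v\in C}\,y^{|C|}\mid A_v=A\big]\le m\,f(x)y^{|A|}.$$

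Moreover, since $A\subseteq C$ and $f(x)=(1-f(x))r(x)$,

$$f(x)y^{|A|}\le\mathbb E\big[f(J(v,C))\,y^{|C|}\mid A_v=A\big],$$

$$f(x)y^{|A|}=\mathbb E\big[1_{v\notin C}\,r(J(v,C))\,y^{|C|}\mid A_v=A\big].$$

Put $H=\mathbb E[|C|y^{|C|}]$. Sum over $v\ne o$, and bound the contribution of $v=o$ to $H$ by $m$. For $i=1,2$ we obtain $H\le m+m\,\mathbb E[(|C|-D_i(C))y^{|C|}]$. Since $m\ge1$, it follows that $\mathbb E[D_i(C)y^{|C|}]\le1+(m-1)H$. With $K_3=K_1+K_2$,

$$\mathbb E\big[D(C)y^{|C|}\big]\le K_3+K_3(m-1)H. \tag{8}$$

Let $y\le e^c$, and write $d(A)=c|A|-D(A)$. By Lemma 5.1,

$$cH-\mathbb E\big[D(C)y^{|C|}\big]\le N\sum_{A:\,d(A)>0}\pi(A)\,d(A)e^{-d(A)}\,(ye^{-c})^{|A|}\le N. \tag{9}$$

Put $\varepsilon=\min\{1,c/(2K_3)\}$ and $H_0=2(N+K_3)/c$. If $m(y)\le1+\varepsilon$, then (8) and (9) give $H\le H_0$ for all $U$ and $o$. Since $y^n-1\le(y-1)ny^n$, this implies $m(y)\le1+(y-1)H_0$.

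Let $z=\min\{e^c,\,1+\varepsilon/(2H_0)\}$. On $[1,z]$, the bound $m\le1+\varepsilon$ implies $m\le1+\varepsilon/2$. By continuity, $m(z)\le1+\varepsilon\le2$. *Q.E.D.*

## 6 Relaxation in the absence of large clusters

We return to arbitrary shifts. From now on,

$$L=\Big\lceil\frac{\ln(8M^2)}{\ln z}\Big\rceil,\qquad t=\Big\lceil\frac{\ln(16M(2K)^L)}{\ln z}\Big\rceil,\qquad R=4Mt^2K^t. \tag{10}$$

Both $L$ and $t$ are $O(\ln M)$, with constants depending only on $N$. Hence $R\le M^{C_0}$ for some $C_0=C_0(N)$. A cluster is *large* if it has more than $L$ inputs, and *small* otherwise.

Truncation at logarithmic size is familiar from polymer models (e.g. Chen et al., 2021). We combine it with a disagreement coupling (cf. van den Berg and Maes, 1994; Newman, 1994) and a martingale decomposition (cf. Lu and Yau, 1993).

**Lemma 6.1** *Let $A\subseteq U$ with $|A|\le L$, let $\tau\in\mathbb Z_N^A$, and let $g:\mathbb Z_N^U\to\mathbb R$. Then*

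$$\Big((\delta_\tau\otimes\mu^L_{U\setminus A})(g)-\mu_U^L(g)\Big)^2\le2t^2K^t\,\mu_U^L(\Gamma g)+\frac1{2M}\mathrm{Var}_{\mu_U^L}(g).$$

Proof: We may assume $\mu_U^L(g)=0$. We jointly generate bond sets $\omega$, $\omega'$ and $\xi$ with the laws given by $P_U^L$, $P^L_{U\setminus A}$ and $\varphi_U$, respectively.

Start with $S=A$. As long as some undecided bond of $E(U)$ touches $S$, take the first such bond in a fixed order. Decide its state in each of the three sets from the conditional law given the earlier decisions for that set, using one common uniform random number. If the bond is open in $\xi$, add its ends to $S$. By Lemma 4.2 and induction, every decided bond that is open in $\omega$ or $\omega'$ is open in $\xi$.

At the end, $S$ is the union of the $\xi$-clusters that meet $A$. Exposing these clusters one at a time and applying Theorem 5.2 to the remaining inputs gives $\mathbb E z^{|S|}\le2^{|A|}$. Thus

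$$\Pr(|S|>t)\le2^Lz^{-t}. \tag{11}$$

All bonds between $S$ and $U\setminus S$ are closed in both $\omega$ and $\omega'$. By Lemma 4.1(1), both configurations can be completed on $U\setminus S$ by the same sample from $P^L_{U\setminus S}$. We obtain assignments

$$\sigma=(\rho,\zeta)\sim\mu_U^L,\qquad\sigma'=(\rho',\zeta)\sim\delta_\tau\otimes\mu^L_{U\setminus A}.$$

Here $\rho,\rho'\in\mathbb Z_N^S$, and $\zeta$ has law $\mu^L_{U\setminus S}$ given $(S,\rho,\rho')$.

If $|S|\le t$, change $\rho$ into $\rho'$ one input at a time, through assignments $\rho_0,\dots,\rho_{|S|}$. By the Cauchy–Schwarz inequality,

$$(g(\sigma)-g(\sigma'))^2\le t\sum_{j<|S|}\Gamma g(\rho_j,\zeta).$$

Average over $\zeta$ using Lemma 4.1(2), and then over $(S,\rho,\rho')$. This gives

$$\mathbb E\big[(g(\sigma)-g(\sigma'))^2\,1_{|S|\le t}\big]\le t^2K^t\mu_U^L(\Gamma g). \tag{12}$$

Lemma 4.1(2) also gives $\mathbb E\,g(\sigma')^2\le K^L\mathrm{Var}_{\mu_U^L}(g)$. By Cauchy–Schwarz, (11) and (10),

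$$\Big(\mathbb E\big[(g(\sigma)-g(\sigma'))\,1_{|S|>t}\big]\Big)^2\le4(2K)^Lz^{-t}\,\mathrm{Var}_{\mu_U^L}(g)\le\frac1{4M}\mathrm{Var}_{\mu_U^L}(g). \tag{13}$$

The lemma follows from (12), (13) and $(p+q)^2\le2p^2+2q^2$. *Q.E.D.*

**Theorem 6.2** *For $N\ge3$, every normalized problem and every $U\subseteq V$, the distribution $\mu_U^L$ has Poincaré constant $R$.*

Proof: Sample from $P_U^L$. Repeatedly reveal the cluster of the first unrevealed input, together with its open bonds and outputs. This takes at most $M$ steps. Let $U_j$ be the set still unrevealed after $j$ steps, and let $g_j$ be $g$ with the revealed outputs fixed.

By Lemma 4.1(1), the conditional mean of $g$ after $j$ steps is $\mu^L_{U_j}(g_j)$. These means form a martingale leading from $\mu_U^L(g)$ to $g$. Each increment is of the form treated in Lemma 6.1, with $U_j$ and $g_j$ in place of $U$ and $g$. Furthermore,

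$$\mathbb E\,\mu^L_{U_j}(\Gamma g_j)\le\mu_U^L(\Gamma g),\qquad\mathbb E\,\mathrm{Var}_{\mu^L_{U_j}}(g_j)\le\mathrm{Var}_{\mu_U^L}(g).$$

Martingale increments are orthogonal, so

$$\mathrm{Var}_{\mu_U^L}(g)\le2Mt^2K^t\mu_U^L(\Gamma g)+\tfrac12\mathrm{Var}_{\mu_U^L}(g).$$

*Q.E.D.*

## 7 Decay of large clusters

We now remove the size restriction. Probabilities and expectations in this section refer to $P_V$.

Let $W$ be the union of the large clusters. For $v\in V$, let $W_v\subseteq W$ be the union of the large clusters that remain after $v$ and its bonds are deleted. Let $\mathcal F_v$ be the information consisting of the set $W_v$ and the outputs on it.

**Lemma 7.1** *For every $v\in V$ and $g:\mathbb Z_N^V\to\mathbb R$,*

$$\mathbb E\,\mathrm{Var}(g\mid\mathcal F_v)\le e^\beta R\,\mu(\Gamma g).$$

Proof: Condition on $W_v=S$ and on $\sigma_S$, and put $U=V\setminus(S\cup\{v\})$. The event $W_v=S$ says three things: the clusters formed by the open bonds in $E(S)$ are all large, those formed in $E(U)$ are all small, and no bond between $S$ and $U$ is open. It does not restrict the bonds at $v$. Summing over these bonds gives a factor between $1$ and $e^\beta$.

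Hence the conditional law of $(\sigma_v,\sigma_U)$ is the product of the uniform law on $\mathbb Z_N$ and $\mu_U^L$, reweighted by that factor. The uniform law has Poincaré constant $1\le R$. Variance is subadditive over independent coordinates, so by Theorem 6.2 the product has Poincaré constant $R$. Lemma 2.1 now gives $\mathrm{Var}(g\mid\mathcal F_v)\le e^\beta R\,\mathbb E[\Gamma g\mid\mathcal F_v]$. Take expectations. *Q.E.D.*

The next lemma reduces the interacting network to a single ISM unit. By shift invariance, small clusters favor no output, so they cancel from the calculation.

**Lemma 7.2** *For every $v\in V$,*

$$p_v:=P_V(v\in W\mid\mathcal F_v)\le f\big(J(v,W_v)\big)+\frac1{2M^2}.$$

Proof: We first bound the probability that $v$ has an open bond to $W_v$. Condition on $\mathcal F_v$ and, in addition, on all bonds not touching $v$.

Consider a small cluster of these bonds. Sum over its $N$ possible assignments and over the states of the bonds joining it to $v$. The result does not depend on $\sigma_v$, because a change of $\sigma_v$ is compensated by shifting the whole cluster. So these factors do not affect the joint law of $\sigma_v$ and the bonds between $v$ and $W_v$.

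Let $w_i$ be the weight of the bonds between $v$ and $W_v$ that are satisfied when $\sigma_v=i$. Then $\sum_iw_i=x:=J(v,W_v)$, and $\sum_i(e^{\beta w_i}-1)\le e^{\beta x}-1$. The probability that at least one of these bonds is open is therefore

$$1-\frac{N}{\sum_ie^{\beta w_i}}\le1-\frac N{e^{\beta x}+N-1}=f(x).$$

Next, condition on $\mathcal F_v$ and on $v$ having no open bond to $W_v$. Put $U'=V\setminus W_v$. The configuration on $U'$ has law $P_{U'}$, conditioned on all clusters being small after $v$ is deleted. By Lemma 4.2 (without size restriction) and Theorem 5.2, each input lies in a large cluster with $P_{U'}$-probability at most $2z^{-L}\le1/(4M^2)$. The conditioning event thus has probability at least $1/2$. So $v$ lies in a large cluster with conditional probability at most $1/(2M^2)$. *Q.E.D.*

We now pass from this drift estimate to a Poincaré inequality. The overall pattern resembles the Lyapunov method (e.g. Bakry et al., 2008).

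**Theorem 7.3** *Let $N\ge3$, and suppose that all loads are at most $1-1/M$. Then at temperature $T_*$ the distribution $\mu$ has Poincaré constant $145\,e^\beta M^3R$.*

Proof: Subtract a constant from $g$ so that $\mu_V^L(g)=0$, and put

$$X=\mathbb E\big[g^2|W|\big],\qquad Y=\mathbb E\big[g^2\,1_{W=\emptyset}\big].$$

Then $\mathrm{Var}_\mu(g)\le\mathbb E g^2\le X+Y$. Given $W=\emptyset$, the assignment has law $\mu_V^L$. So Theorem 6.2 gives $Y\le R\,\mu(\Gamma g)$.

Let $g_v=\mathbb E[g\mid\mathcal F_v]$, and let $\|\cdot\|$ be the $L^2(P_V)$ norm. Since $g_v$ is determined by $\mathcal F_v$, we have $\|g_v1_{v\in W}\|=\|g_v\sqrt{p_v}\|$. Two applications of the triangle inequality give

$$\|g\,1_{v\in W}\|\le\|g\sqrt{p_v}\|+2\|g-g_v\|.$$

Taking the Euclidean norm over $v$ and using Lemma 7.1, we get

$$\sqrt X\le\Big(\mathbb E\Big[g^2\sum_vp_v\Big]\Big)^{1/2}+2\sqrt{Me^\beta R\,\mu(\Gamma g)}. \tag{14}$$

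By Lemma 7.2, the inequality $f(x)\le x$ and the bound on the loads,

$$\sum_vp_v\le\sum_vJ(v,W)+\frac1{2M}\le\Big(1-\frac1M\Big)|W|+\frac1{2M}\le\Big(1-\frac1{2M}\Big)|W|+1_{W=\emptyset}.$$

The first term on the right of (14) is therefore at most $(1-\frac1{4M})\sqrt X+\sqrt Y$. It follows that

$$\frac{\sqrt X}{4M}\le3\sqrt{Me^\beta R\,\mu(\Gamma g)}.$$

Thus $X\le144\,e^\beta M^3R\,\mu(\Gamma g)$. Adding the bound on $Y$ completes the proof. *Q.E.D.*

## 8 Critical temperature for softmax search

**Theorem 8.1** *For every $N\ge2$ there is a constant $C=C(N)$ such that the following holds.*

1. *Let $T\ge T_*(N)$. For every normalized shift-invariant problem of section 2 with $M\ge2$ inputs, softmax search has mixing time at most $M^C$. From every initial assignment, it reaches any nonempty set $\mathcal S$ of assignments in at most $M^C/\mu(\mathcal S)$ steps on average.*
2. *Let $T<T_*(N)$. There are $\eta>0$ and, for all large $M$, normalized shift-invariant problems with $M$ inputs whose mixing time is at least $e^{\eta M}$.*

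Proof: 1. Multiplying all weights and the temperature by $T_*/T\le1$ leaves the search unchanged. So we may assume $T=T_*$.

Let $\Pi$ be the transition matrix. In step 3 of the search, every output has probability at least $1/K$. Hence the Dirichlet form satisfies

$$\frac{\mu(\Gamma g)}{2MK}\le\frac12\sum_{\sigma,\sigma'}\mu(\sigma)\Pi(\sigma,\sigma')\big(g(\sigma)-g(\sigma')\big)^2\le\frac{\mu(\Gamma g)}{2M}. \tag{15}$$

Consider the auxiliary problem in which all weights are multiplied by $1-1/M$, and let $\tilde\mu$ be its Boltzmann distribution. For $N\ge3$, Theorem 7.3 shows that $\tilde\mu$ has a Poincaré constant polynomial in $M$.

For $N=2$ the same conclusion follows by contraction. Here $\beta=2$. Changing the output of $u$ changes $w_1-w_0$ at another input $v$ by at most twice the weight joining $u$ and $v$. The update probability at $v$ is a $\frac12$-Lipschitz function of $w_1-w_0$. By path coupling, one step of the auxiliary search contracts the expected Hamming distance by the factor $1-\frac1M+\frac1M(1-\frac1M)=1-M^{-2}$. Its spectral gap is therefore at least $M^{-2}$ (Levin and Peres, 2017, Theorems 14.6 and 13.1). By (15), applied to the auxiliary problem, $\tilde\mu$ has Poincaré constant $M/2$.

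The total weight of all bonds is at most $M/2$. Hence $\mu\propto h\tilde\mu$ with $1\le h\le e^{\beta/2}$. By Lemma 2.1 and (15), the spectral gap of $\Pi$ is at least $M^{-C_1}$ for some $C_1=C_1(N)$.

The matrix $\Pi$ is an average of orthogonal projections in $L^2(\mu)$, so its eigenvalues are nonnegative. Also, $\min_\sigma\mu(\sigma)\ge K^{-M}$. The spectral decomposition gives

$$\Big|\frac{\Pi^n(\sigma,\sigma')}{\mu(\sigma')}-1\Big|\le K^M\exp\big(-nM^{-C_1}\big).$$

For $n_0=\lceil M^{C_1}\ln(2K^M)\rceil$ the right side is at most $1/2$. So the mixing time is at most $n_0$. Moreover, each block of $n_0$ steps ends in $\mathcal S$ with probability at least $\mu(\mathcal S)/2$, whatever happened before. The mean hitting time is thus at most $2n_0/\mu(\mathcal S)$.

2. This part is known. Join every pair of inputs by one bond of shift $0$ and weight $1/M$. The search is then the Glauber dynamics of the mean-field Potts model, with inverse temperature $1/(2T)$ in the normalization of Cuff et al. (2012). For $N\ge3$, their Theorem 3 states that the mixing time is exponential in $M$ when this parameter exceeds $\beta_s(N)$. Their equation (1.1) defines $\beta_s(N)$ as the supremum of the parameters at which ISM has no equilibrium of the form considered in section 3. Thus $\beta_s(N)=1/(2T_*)$. For $N=2$ the model is the mean-field Ising model, whose mixing time is exponential when $1/(2T)>1$ (Levin and Peres, 2017, Theorem 15.3). *Q.E.D.*

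**Corollary 8.2** *Let $G$ be a graph with $M\ge2$ vertices and maximum degree $\Delta\ge1$. Give each edge an arbitrary shift, and weight each assignment by $e^{b}$ per satisfied edge. If $0<b\le1/(\Delta\,T_*(N))$, then the Glauber dynamics mixes within $M^{C(N)}$ steps. The exponent does not depend on $\Delta$ or $b$.*

Proof: Apply Theorem 8.1 with $J_e=1/\Delta$ and $T=1/(b\Delta)$. *Q.E.D.*

This range is asymptotically optimal as $\Delta\to\infty$, even among sparse graphs. For $N,\Delta\ge3$, Coja-Oghlan et al. (2023) show that the ferromagnetic dynamics on a random $\Delta$-regular graph is exponentially slow, with high probability, when $b>b_u$, where

$$e^{b_u}=1+\inf_{y>1}\frac{(y-1)(y^{\Delta-1}+N-1)}{y^{\Delta-1}-y}.$$

Taking $y=e^{t_*/(\Delta-1)}$, with $t_*$ as in Lemma 3.1, gives $\limsup_{\Delta\to\infty}\Delta b_u\le t_*/s(t_*)=1/T_*(N)$.

## 9 Conclusions

The bifurcation temperature of iterative softmax was proposed as a predictor of the behavior of whole optimization networks. For stochastic softmax search on normalized shift-invariant pairwise problems, we have shown that it is the exact worst-case threshold. At and above $T_*(N)$, no choice of graph, weights or contradictory constraints can make the mixing time superpolynomial. Below $T_*(N)$, the complete graph already does so.

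The theorem has several limits. It is a worst-case statement, so particular families of problems may mix quickly at lower temperatures. It does not settle mixing up to $b_u$ at a fixed degree. Polynomial mixing also does not imply that an optimal assignment is found quickly, since the optimal assignments may have very small Boltzmann probability.

Some restriction on the costs is necessary. Unrestricted costs on single inputs can forbid all but two outputs, and the two-output example is slow at every $T<1/2$. It remains open whether shifts can be replaced by arbitrary permutations of the outputs, and whether the method extends to the neighborhood updates of SONN.

Finally, we have not optimized $C(N)$. For $N\ge3$, the complete graph has mixing time of order $M^{4/3}$ at $T_*(N)$ (Cuff et al., 2012). It would be interesting to know whether any normalized problem is slower.
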